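\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\pf}{\noindent{\it Proof}. }
\newcommand{\sgn}{\operatorname{sgn}}

\title{On Dubins Paths that Collect Data from a Ground Sensor in Minimum Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a Dubins vehicle that must download an amount $Q$ of data from one ground sensor in minimum time, at a rate that depends on the distance. For every positive, continuous and nonincreasing rate, the best long-run throughput over all paths is attained by a circle of minimum radius, which need not be centered at the sensor. If the rate is a $C^2$ function of the squared distance with negative derivative, then every minimum-time path consists of at most one arc, at most one segment aimed at the sensor, and finitely many alternating arcs. For such rates a dichotomy holds. A vehicle that starts on an optimal circle stays on it. From every other initial configuration, each minimum-time path has at least $2\log_2\ln Q-O(1)$ pieces, so no finite family of path types is sufficient. Under further conditions on the rate and on the start, this bound is attained for arbitrarily large $Q$ when the optimal circle is off-center, and the counter-turns shrink doubly exponentially when it is centered. Finally, the optimal circle and its throughput are found in closed form for the free-space Shannon rate.
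\end{abstract}

\section{Introduction}

A fixed-wing Unmanned Aerial Vehicle (UAV) at constant altitude and speed is usually modeled as a Dubins vehicle, that is, a point moving forward along a planar path of bounded curvature. Dubins \cite{Dubins:57} proved that a shortest path between two configurations has at most three pieces, each a circular arc or a line segment. Proofs by Pontryagin's Maximum Principle (PMP) \cite{Pontryagin} were given in \cite{Boissonnat:94,Sussmann:91}. Many later problems have been solved on the same pattern, by finding a finite sufficient family of path types.

One of them is the problem of joining a circle tangentially. It was treated in \cite{Balluchi:96} for a target circle of minimum radius, and in \cite{Manyam:19} for a distant start. Chen \cite{Chen:19} considered all radii and all starts, and obtained a family of 12 types. A motivation given in \cite{Chen:19} is the collection of data from a ground sensor in minimum time. The UAV is to fly to the tightest circle centered above the sensor and loiter there. The shortest path to a circle is thus a substitute for that mission, and two questions remain. Is a circle the best way to loiter? Does the mission itself have a finite sufficient family?

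Related work prescribes the shape of the path or optimizes it numerically. Circular dwell maneuvers are prescribed in \cite{Peters:19}. Flight time for data collection is minimized in \cite{Gong:18} for a vehicle that moves on a line and can hover. Zeng and Zhang \cite{Zeng:17} maximize the energy efficiency of a fixed-wing UAV serving one terminal. They optimize over centered circles, and treat general paths by a local numerical method. To our knowledge, neither question has been answered.

In this paper, both are answered for one sensor and a free final configuration. First, for every positive, continuous and nonincreasing rate, some circle of minimum radius has the best long-run throughput among all paths (Theorem~\ref{TH:loiter}). The centered circle can be worse by an arbitrarily large factor (Section~\ref{SE:Analytical}). Next, consider \emph{regular} rates, namely $C^2$ functions of the squared distance with negative derivative. The possible types of the solution path are determined for every start (Theorem~\ref{TH:type}). The main result (Theorem~\ref{TH:lower}) is that, unless the vehicle starts on an optimal circle, every solution path has at least $2\log_2\ln Q-O(1)$ pieces, where $Q$ is the amount of data. Hence no regular rate admits a finite sufficient family.

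Theorems~\ref{TH:fine} and \ref{TH:rate} describe the mechanism under additional conditions. The vehicle makes one counter-turn per revolution, each bringing it closer to an optimal circle. When that circle is centered, the counter-turns shrink doubly exponentially. When it is off-center, the lower bound is attained, up to an additive constant, for arbitrarily large $Q$. The additional conditions hold for the free-space rate of \cite{Zeng:17}, except at one threshold, whenever the start is at least two turning radii from the sensor.

Several tools are borrowed. Theorem~\ref{TH:loiter} combines the classical chord inequality of Schwarz and Schur \cite{Schur:21} with Kirszbraun's theorem \cite{Kirszbraun:34}. The first integral of rotational symmetry, and the tie between mirror-image paths, appear for shortest paths in \cite{Chen:19}; the resulting alignment of the segment with the center goes back to \cite{Balluchi:96}. Unboundedly many switches are known in other settings. In Fuller's phenomenon \cite{Fuller:60}, which also arises when the angular acceleration of a Dubins vehicle is the control \cite{Sussmann:97}, they accumulate in finite time. For time-optimal linear systems with a dominant oscillatory mode, their number typically grows at least linearly with the horizon \cite{Dalin:26}. Here every solution has finitely many switches, and their number can grow doubly logarithmically.

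\section{Problem formulation}\label{SE:Problem}

\subsection{Optimal control problem}

Place the sensor at the origin, and choose units in which the speed and the minimum turning radius equal one. Let $z\in\mathbb R^2$ be the position and $\theta$ the heading. Put $e=(\cos\theta,\sin\theta)$, $n=(-\sin\theta,\cos\theta)$ and $r=|z|$. A \emph{path} is a solution of
\begin{align}
\dot z=e,\qquad \dot\theta=u,\qquad u\in[-1,1],
\end{align}
with measurable control $u$. The \emph{rate} is a continuous nonincreasing function $f:[0,\infty)\to(0,\infty)$. It is \emph{regular} if $f(r)=\tilde f(r^2/2)$, where $\tilde f$ is $C^2$ and
\[
m:=-\tilde f'(r^2/2)>0\quad\text{for all } r\ge0 .
\]
In that case $\nabla f(|z|)=-mz$.

\begin{problem}[OCP]
Given an initial configuration $(z(0),\theta(0))$ and $Q>0$, find a path of minimum duration $T$ such that $\int_0^T f(r(t))\,dt=Q$.
\end{problem}

Let $V(T)$ be the maximum of $\int_0^Tf(r)\,dt$ over paths from the initial configuration. It is attained by the Arzel\`a--Ascoli theorem. The function $V$ is continuous, strictly increasing and unbounded. Hence the solution paths of the OCP are exactly the maximizers for the duration $T=V^{-1}(Q)$.

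Write $v\times w=v_1w_2-v_2w_1$, and define
\[
a=z\cdot e=r\dot r,\qquad h=z\times e,\qquad c=z+n,\qquad d=|c|.
\]
Then $z=ae-hn$. The sensor is on the left of the vehicle when $h>0$, and $c$ is the center of the left turning circle. Direct computation gives
\begin{gather}
\dot a=1-uh,\qquad \dot h=ua,\qquad \dot c=(1-u)e,\label{EQ:reduced}\\
d^2=a^2+(1-h)^2=r^2+1-2h,\qquad \tfrac{d}{dt}\,d^2=2(1-u)a.\label{EQ:d}
\end{gather}

A path is \emph{normalized} if $h\ge0$ throughout. For any path, $(a,|h|)$ solves the first two equations of Eq.~(\ref{EQ:reduced}) with the control $u\sgn h$. This control, applied to the initial configuration (mirrored if $h(0)<0$), gives a normalized path with the same $r(t)$. It therefore suffices to study normalized solution paths. We denote their initial value of $d$ by $d_0$. It is the distance from the sensor to the nearer of the two initial turning centers.

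The \emph{pieces} of a path are its maximal left arcs L ($u=1$), right arcs R ($u=-1$) and segments S ($u=0$). An arc may contain many revolutions. Along an L-arc, $c$ is constant, and there is a \emph{phase} $\varphi$ with $\dot\varphi=1$ such that
\begin{align}
a=d\sin\varphi,\qquad h=1-d\cos\varphi,\qquad c\cdot z=d^2-d\cos\varphi,\qquad r=r_d(\varphi),
\label{EQ:circle}
\end{align}
where $r_d(\varphi)=(1+d^2-2d\cos\varphi)^{1/2}$. Note also that $c\cdot e=z\times c=a$.

We call $d$ the \emph{offset} of the circle. Its throughput is
\[
F(d)=\frac1{2\pi}\int_0^{2\pi}f(r_d(\varphi))\,d\varphi .
\]
Put $F^*=\max_{[0,1]}F$. An offset $d\in[0,1]$ with $F(d)=F^*$, and any unit circle with that offset, is called \emph{optimal}. A configuration is \emph{on} a circle if it is tangent to it at one of its points.

For a regular rate, the integral of $mz$ over one revolution is
\begin{align}
E=\oint mz\,dt=-2\pi\nabla_cF(|c|),\qquad\text{so}\qquad c\cdot E=-2\pi dF'(d).
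\label{EQ:E}
\end{align}
If $d\ge1$, then $c\cdot z\ge0$, with equality only at isolated times, so $F'(d)<0$. Thus $F\le F^*$ everywhere, and all optimal offsets are less than one.

\subsection{Necessary conditions}

Let $f$ be regular, and consider a solution path. Put
\[
b=r(T),\qquad g=f(r)-f(b),\qquad P(t)=\int_t^T mz\,d\tau .
\]
The maximization defining $V(T)$ has fixed time and free endpoint. So the PMP holds in normal form with the Hamiltonian $p\cdot e+\sigma u+f(r)$, and $p(T)=0$, $\sigma(T)=0$. The adjoint equations are $\dot p=mz$ and $\dot\sigma=-p\cdot n$. They give $p=-P$ and
\begin{align}
\sigma=z\times P,\qquad \dot\sigma=e\times P,\qquad \ddot\sigma=mh-u\,e\cdot P .
\label{EQ:sigma}
\end{align}
The maximum condition and the constancy of the Hamiltonian read
\begin{align}
u\sigma=|\sigma|,\qquad e\cdot P=g+|\sigma| .
\label{EQ:H}
\end{align}
Since $z=ae-hn$, we have $\sigma=a\dot\sigma+h(g+|\sigma|)$. With Eq.~(\ref{EQ:reduced}), this gives
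\begin{align}
\frac{d}{dt}\frac{\sigma}{a}=-\frac{hg}{a^2}\qquad\text{wherever } a\ne0 .
\label{EQ:quotient}
\end{align}

\section{Characterization of the solution path}\label{SE:Property}

The letter $K$ denotes positive constants that do not depend on $Q$ and may change from line to line.

\subsection{The best loiter}

Kirszbraun's theorem \cite{Kirszbraun:34} states that a $1$-Lipschitz map from a subset of $\mathbb R^2$ into $\mathbb R^2$ extends to a $1$-Lipschitz map on all of $\mathbb R^2$.

\begin{theorem}\label{TH:loiter}
For every rate $f$, the following statements hold.
\begin{description}
\item (1) For every path of duration $2\pi$ there are $\delta\in[0,1]$ and $\varphi_0$ such that $r(t)\ge r_\delta(t+\varphi_0)$ for all $t$. In particular, the path collects at most $2\pi F^*$. If $f$ is regular, equality holds only for optimal circles.
\item (2) $F^*T-K\le V(T)\le F^*(T+2\pi)$ for all $T\ge0$.
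\item (3) If the initial configuration is on an optimal circle, then following this circle solves the OCP for every $Q$. If $f$ is regular, there is no other solution.
\end{description}
\end{theorem}
\pf (1) Let $0\le s\le t\le2\pi$ and $t_0=(s+t)/2$. For $\tau\in[s,t]$, the angle between $e(\tau)$ and $e(t_0)$ is at most $|\tau-t_0|\le\pi$. Projecting on $e(t_0)$ gives the chord inequality
\[
|z(t)-z(s)|\ge\int_s^t\cos(\tau-t_0)\,d\tau=2\sin\frac{t-s}2=|w(t)-w(s)|,
\]
where $w(t)=(\cos t,\sin t)$. So the map $z(t)\mapsto w(t)$ is well defined and $1$-Lipschitz. Extend it to the origin. The image $o$ of the origin satisfies $|w(t)-o|\le r(t)$ for all $t$. Projecting $o$ onto the closed unit disk preserves these inequalities, and we take $\delta=|o|$.

Suppose that $f$ is regular and the path collects $2\pi F^*$. Then $r(t)=r_\delta(t+\varphi_0)$, and $\delta<1$ is optimal. Hence $a=\delta\sin(t+\varphi_0)$ and $|h|=1-\delta\cos(t+\varphi_0)>0$, so that $\dot a=1-|h|$. By Eq.~(\ref{EQ:reduced}), $u=\sgn h$ is constant. The path is therefore a circle with offset $\delta$.

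(2) For the upper bound, extend the path to a duration that is a multiple of $2\pi$ and apply (1). For the lower bound, fly to an optimal circle and follow it.

(3) Given a path of duration $T$, place before it an arc of the circle so that the total duration is $2\pi q$, with $q$ an integer. By (1), the whole path collects at most $2\pi qF^*$, which is what the circle collects. Subtracting the common initial arc proves optimality. Uniqueness follows from the equality case of (1). $\square$

\medskip
A small change to the paths of \cite{Manyam:19,Chen:19} is therefore optimal up to an absolute additive constant. The change is to cut their final arc, of length $\pi/3$, short.

\begin{corollary}\label{CO:four}
For every rate and every start with $r(0)\ge3$, there is a path with at most four pieces which, for every $Q$, collects $Q$ at most $7\pi$ later than a solution path.
\end{corollary}
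\pf Let $r_0=r(0)$, and assume $h(0)\ge0$. Turn left until the heading points at the sensor. This takes less than $2\pi$ and ends at the distance $(d_0^2-1)^{1/2}\in[\sqrt3,r_0]$. Fly straight to the distance $\sqrt3$, where $d=2$. By Eq.~(\ref{EQ:reduced}), a right turn of length $\pi/3$ would now bring $d$ to $0$. Stop that turn when $d$ is an optimal offset, and turn left from then on.

Let $t\le r_0-\sqrt3$. Since $|\dot r|\le1$, no path collects more than $\int_{r_0-t}^{r_0}f$ by time $t$. Our path has collected that much by time $t+2\pi$, because it has crossed all these distances. This settles the case $Q\le Q_0:=\int_{\sqrt3}^{r_0}f$.

For $Q>Q_0$, put $T_1=r_0-\sqrt3+(Q-Q_0)/F^*$. Every path needs at least $T_1-2\pi$ by Theorem~\ref{TH:loiter}(2). Ours needs at most $T_1+4\pi+\pi/3$. $\square$

\subsection{Types of the solution path}

In the rest of Section~\ref{SE:Property}, $f$ is regular. The lemmas concern a normalized solution path. A \emph{switch} is a time at which $h>0$ and $u$ changes sign.

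\begin{lemma}\label{LE:switch}
Where $h>0$, the zeros of $\sigma$ are isolated, so the path consists locally of finitely many L- and R-arcs. At a switch,
\[
P=\kappa z,\qquad \dot\sigma=-\kappa h,\qquad g=\kappa a,
\]
with $\kappa>0$ from L to R and $\kappa<0$ from R to L. If $h(T)>0$, the last piece is an L-arc.
\end{lemma}
\pf At a zero of $\sigma$ with $h>0$, the vector $P$ is parallel to $z\ne0$. The three identities follow from Eqs.~(\ref{EQ:sigma}) and (\ref{EQ:H}). If $\kappa\ne0$, the zero is simple. If $\kappa=0$, as happens at $T$, then $\ddot\sigma\ge mh-|P|>0$ nearby. In that case $\sigma>0$ in a punctured neighborhood. $\square$

\begin{lemma}\label{LE:radial}
If $t_0>0$ and $h(t_0)=0$, then $\sigma=\dot\sigma=0$ and $P=ge$ at $t_0$. If moreover $u=1$ or $u=-1$ on an interval starting at $t_0$, then $g(t_0)\le0$.
\end{lemma}
\pf The tangent line at $t_0$ contains the sensor. Reflecting the part of the path after $t_0$ in this line gives a second solution path, whose vector $P(t_0)$ is the mirror image of the first. So $\sigma(t_0)$ and $\dot\sigma(t_0)$ both change sign. Unless both vanish, the two switching functions have opposite signs just before $t_0$. This is impossible, because the controls agree there.

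Now $P=ge$ follows from Eqs.~(\ref{EQ:sigma}) and (\ref{EQ:H}). For the last claim, $u\sigma\ge0$ forces $0\le u\ddot\sigma(t_0+)=-g(t_0)$. $\square$

\begin{lemma}\label{LE:first}
Assume that $u=1$, $h>0$ and $d\ge1$ on $(t_1,t_2)$, and that $c\cdot P(t_2)\ge0$. Then $u=1$ and $h>0$ on $(0,t_2)$.
\end{lemma}
\pf Take $t_1$ minimal, and suppose $t_1>0$. By Eq.~(\ref{EQ:circle}),
\[
c\cdot P(t_1)=c\cdot P(t_2)+\int_{t_1}^{t_2}m\,c\cdot z\,dt>0 .
\]
If $h(t_1)>0$, then $t_1$ is a switch from R to L, and $c\cdot P(t_1)=\kappa\,c\cdot z\le0$. If $h(t_1)=0$, then $a(t_1)\ge0$ because $\dot h=a$, and Lemma~\ref{LE:radial} gives $c\cdot P(t_1)=ga\le0$. Either case is a contradiction. $\square$

\begin{theorem}\label{TH:type}
For every regular rate, every initial configuration and every $Q$, a normalized solution path is of type
\[
\mathrm{L\,S\,(RL)}^k,\qquad 0\le k<\infty,
\]
where the first L and the S may have zero length. The segment S points at the sensor. An arbitrary solution path has the same type, up to exchanging L and R in the first arc, in the block $(\mathrm{RL})^k$, or in both.
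\end{theorem}
\pf Let $t^*$ be the last zero of $h$, or $0$ if there is none.

\emph{Step 1: there are finitely many switches after $t^*$.} They can accumulate only at $t^*$. For an L-arc $[t_1,t_2]$ between two switches, Lemma~\ref{LE:switch} and the definition of $P$ give
\[
|\kappa_1|\,z(t_1)+\int_{t_1}^{t_2}mz\,dt+|\kappa_2|\,z(t_2)=0 .
\]
But just after $t^*$ we have $z\cdot w>0$, where $w=z(t^*)$ if this is nonzero, and $w=e(t^*)$ otherwise. So no such arc lies just after $t^*$. Hence, if $t^*<T$, the path after $t^*$ is a finite alternating sequence of arcs ending with L. If $t^*=0$, the path has the stated type. Assume from now on that $t^*>0$.

\emph{Step 2: $g(t^*)\le0$, and $a<0$ just before $t^*$.} First let $t^*<T$. An L-arc following $t^*$ would have $d\ge1$ by Eq.~(\ref{EQ:d}), and would end with $P=\kappa z$, $\kappa\ge0$. Lemma~\ref{LE:first} would then give $h(t^*)>0$. So an R-arc follows $t^*$. On it $\dot h=-a$ and $\dot a\ge1$, so $h$ can become positive only if $a(t^*)<0$. Lemma~\ref{LE:radial} gives $g(t^*)\le0$.

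Now let $t^*=T$, so that $g(t^*)=0$. If $a(T)\le0$, the claim follows from $\dot a\to1$. Suppose $a(T)>0$. The polar angle of $z$ has derivative $h/r^2\ge0$. Hence, for $t$ near $T$,
\[
\sigma(t)=\int_t^Tm\,z(t)\times z(\tau)\,d\tau\ge0,
\]
with equality only if $h\equiv0$ on $[t,T]$. If $\sigma>0$ for all $t<T$ near $T$, then $\dot h=a>0$, so $h<0$ just before $T$, which is false. Otherwise the path ends with a segment pointing away from the sensor. Replacing this segment by an arc strictly reduces $r$, which contradicts optimality.

\emph{Step 3: the path before $t^*$ is of type LS.} Let $(t^-,t^*)$ be the maximal interval on which $a<0$. There $g<0$, and Eqs.~(\ref{EQ:reduced}) and (\ref{EQ:quotient}) give
\[
\frac{d}{dt}\frac{h\sigma}{a}=|\sigma|-\frac{h^2g}{a^2}\ge0 .
\]
Moreover $h/a\to0$ at $t^*$. (If $a(t^*)=0$, use $\dot a\to1$ and $\dot h\to0$.) Hence $h\sigma\ge0$ on the interval. By Lemma~\ref{LE:switch}, $u=1$ and $\dot h=a<0$ wherever $h>0$. So $h$ is nonincreasing.

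Let $t_2$ be the first zero of $h$ in $[t^-,t^*]$. On $[t_2,t^*]$ the path is a segment pointing at the sensor. If $t_2=t^-$, then $a(t^-)=-r(t^-)<0$, so $t^-=0$. Otherwise an L-arc ends at $t_2$, with $d^2=r^2+1$ and $c\cdot P(t_2)=ga\ge0$. By Lemma~\ref{LE:first}, it starts at time $0$.

Finally, the control of an arbitrary solution path equals the normalized control up to one sign on each component of $\{h\ne0\}$, and it vanishes on S. $\square$

\subsection{The number of pieces}

Given an L-arc, continue $z$ along its circle for all real $t$, continue $P$ by $\dot P=-mz$, and write $\hat\sigma=z\times P$. Then $\hat\sigma$ satisfies Eq.~(\ref{EQ:sigma}) with $u=1$, and
\begin{align}
\hat\sigma(t-2\pi)=\hat\sigma(t)+z(t)\times E .
\label{EQ:period}
\end{align}
Fix $\hat d<1$, and put $\nu=(1-\hat d)/2$. Wherever $d\le\hat d$, we have $2\nu\le h\le r\le2$. By Lemma~\ref{LE:switch},
\begin{align}
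|\dot\sigma|\ge\nu|P|\qquad\text{at every switch with } d\le\hat d .
\label{EQ:slope}
\end{align}
Let $\|x\|$ be the distance from $x$ to $2\pi\mathbb Z$. The constants in the next two lemmas depend only on $f$ and $\hat d$.

\begin{lemma}\label{LE:estimate}
There is $\mu>0$ with the following property. If $t_0$ lies on an L-arc with $d\le\hat d$, and $\sigma(t_0)=0$, then for all real $x$,
\[
\hat\sigma(t_0+x)\ge\mu\|x\|^2-|P(t_0)|\,\|x\|-(2+|x|)\,|E| .
\]
The last term can be dropped if the polar angle of $z$ changes by at most $\pi$ between $t_0$ and $t_0+x$.
\end{lemma}
\pf We have $\hat\sigma(t_0+x)=z(t_0+x)\times P(t_0)+\Sigma(x)$, where
\[
\Sigma(x)=\int_{t_0}^{t_0+x}m\,z(\tau)\times z(t_0+x)\,d\tau .
\]
Since $z(t_0)\times P(t_0)=0$, the first term has modulus at most $|P(t_0)|\,\|x\|$.

The polar angle increases at the rate $h/r^2$, which lies between two positive constants. The values of $x$ for which it changes by at most $\pi$ form an interval $I$ of length $2\pi$. For $x\in I$, the integrand has the sign of $x$. When $\tau$ is within a fixed small distance of $t_0+x$, its modulus is at least a constant times $|t_0+x-\tau|$. Hence $\Sigma(x)\ge\mu x^2$ on $I$.

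A general $x$ is $x'+2\pi q$ with $x'\in I$ and $|q|\le1+|x|/2\pi$. Then $\Sigma(x)=\Sigma(x')-q\,z(t_0+x)\times E$, and $|z|\le2$ completes the proof. $\square$

\medskip
The next lemma shows that smallness of $P$ and $E$ propagates backwards in time, with the loss of one square root per L-arc.

\begin{lemma}\label{LE:back}
There are $K$ and $\bar\varepsilon\in(0,1)$ with the following property. Let $t_1$ be a switch from an R-arc $[t_0,t_1]$ to an L-arc $[t_1,t_2]$ with $d\le\hat d$.
\begin{description}
\item (1) $|P(t_1)|\le K(|P(t_2)|+|E|^{1/2})$. If $t_2-t_1\ge2\pi$, then $|P(t_1)|\le K|E|^{1/2}$.
\item (2) If $|P(t_1)|\le\bar\varepsilon$, then $h(t_0)>0$ and $t_1-t_0+|P(t_0)|\le K|P(t_1)|$.
\end{description}
\end{lemma}
\pf Put $p_1=|P(t_1)|$.

(1) Let $t_2-t_1\ge2\pi$. Since $\sigma\ge0$ on the arc, Eq.~(\ref{EQ:period}) gives $\hat\sigma(t_1-x)\ge-2|E|$ for $x\in[0,1]$. Taylor's formula, with Eqs.~(\ref{EQ:sigma}) and (\ref{EQ:slope}), gives
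\[
\hat\sigma(t_1-x)\le-\nu p_1x+K(1+p_1)x^2,\qquad K\ge1 .
\]
Taking $x=\nu p_1/(2K(1+p_1))$ yields $\nu^2p_1^2\le8K(1+p_1)|E|$. Since $|E|$ is bounded, so is $p_1$, and the claim follows.

Now let $x=t_2-t_1<2\pi$. We have $\sigma(t_1)=\sigma(t_2)=0$, so Lemma~\ref{LE:estimate} at $t_2$ gives $\|x\|\le K(|P(t_2)|+|E|^{1/2})$. It remains to note that $|P(t_1)-P(t_2)|\le K\|x\|+|E|$.

(2) Choose $\tau_0$ and $\bar\varepsilon$ small. On $[t_1-\tau_0,t_1]\cap[0,T]$ we then have $h\ge\nu$ and $\ddot\sigma\ge mh-|P|\ge2\mu'$, for a constant $\mu'>0$. Thus $\sigma(t_1-x)\ge\mu'x^2-p_1x$ there. We may assume $\bar\varepsilon<\mu'\tau_0$. Since $\sigma\le0$ on the R-arc, its length is at most $p_1/\mu'$. The bound on $P(t_0)$ follows from $\dot P=-mz$. $\square$

\begin{theorem}\label{TH:lower}
Let $f$ be regular, and let the initial configuration not be on an optimal circle. There is a constant $K$, depending on $f$ and on this configuration, such that for every $Q\ge2$ every solution path has at least
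\[
2\log_2\ln Q-K
\]
pieces. In particular, no finite family of types contains a solution for every $Q$.
\end{theorem}
\pf By Theorem~\ref{TH:type}, normalization changes the number of pieces by at most one. By Theorem~\ref{TH:loiter}(2), it suffices to prove the bound with $T$ in place of $Q$, for large $T$. We have $F(d_0)<F^*$. Choose $\hat d<1$ and $\Delta>0$ such that $F\le F^*-2\Delta$ at $d_0$ and on $[\hat d,\infty)$. Then
\begin{align}
F(d(t))>F^*-2\Delta\quad\Longrightarrow\quad t>0\ \text{ and }\ d(t)<\hat d .
\label{EQ:implication}
\end{align}
In particular, an L-arc with $F(d)>F^*-2\Delta$ begins at a switch.

We may assume that there are at most $\sqrt T$ pieces. Then one of them has length at least $\sqrt T$. The segment is no longer than $r(0)+2$. Each R-arc is shorter than $2\pi$, because $h$ has mean $-1$ over a right revolution. So the long piece is an L-arc.

Removing $q=\lfloor\sqrt T/2\pi\rfloor$ revolutions from it leaves a path, so
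\[
V(T)\le2\pi qF(d)+V(T-2\pi q).
\]
Theorem~\ref{TH:loiter}(2) now gives $F^*-F(d)\le KT^{-1/2}$. The function $c\mapsto F^*-F(|c|)$ is nonnegative and $C^2$. On a bounded set, its squared gradient is therefore at most a constant times its value. Hence $|E|\le KT^{-1/4}$ on the long arc.

Number the L-arcs backwards from the long one by $i=0,1,2,\dots$. Let $F_i$ be the throughput of arc $i$, and let $\varepsilon_i$ be the value of $|P|+|E|$ at its start. Lemma~\ref{LE:back}(1) gives
\[
\varepsilon_0\le\xi:=KT^{-1/8}.
\]

Suppose that $F_i>F^*-\Delta$ and that $\varepsilon_i$ is below a small fixed constant. By Lemma~\ref{LE:back}(2), the preceding R-arc has length at most $K\varepsilon_i$, and it starts with $h>0$ and $|P|\le K\varepsilon_i$. Along it, $c$, $F(|c|)$ and $E$ change by at most $K\varepsilon_i$. By Eq.~(\ref{EQ:implication}), arc $i+1$ exists and begins at a switch. Lemma~\ref{LE:back}(1) then gives
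\[
\varepsilon_{i+1}\le K_1\sqrt{\varepsilon_i},\qquad F_{i+1}\ge F_i-K_1\varepsilon_i,
\]
with a fixed $K_1\ge1$.

By induction, $\varepsilon_i\le K_1^2\,\xi^{2^{-i}}$. Fix $\eta\le1/2$. As long as $\xi^{2^{-i}}\le\eta$, we have
\[
\varepsilon_0+\dots+\varepsilon_i\le K_1^2(\eta+\eta^2+\eta^4+\cdots)\le2K_1^2\eta .
\]
For $\eta$ small and $T$ large, both hypotheses of the induction step therefore persist for all these $i$. There are at least $\log_2\ln T-K$ such indices, and each gives one L-arc and one R-arc. $\square$

\subsection{Approach to the optimal circle}

We now describe the R-arcs, which are the counter-turns of the path, under one further assumption.

\begin{assumption}\label{AS}
The rate is regular, there is an optimal offset $d^*$ with $F'<0$ on $(d^*,\infty)$, and $d_0>d^*$.
\end{assumption}
The last condition holds whenever $r(0)\ge2$, because then $d_0\ge1$.

\begin{theorem}\label{TH:fine}
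Under Assumption~\ref{AS}, a normalized solution path has the following properties.
\begin{description}
\item (1) The offset $d$ is nonincreasing and stays strictly above $d^*$.
\item (2) The distance $r$ decreases along every R-arc. Every R-arc that does not start at time $0$ meets the circle $r=b$ on which the path ends.
\item (3) Every L-arc between two R-arcs has length in $(\pi,2\pi)$.
\end{description}
\end{theorem}
By (1), a path that arrives exactly on an optimal circle and loiters there is never a solution under Assumption~\ref{AS}.

\begin{theorem}\label{TH:rate}
Let Assumption~\ref{AS} hold, with $F''(d^*)<0$. Let $\ell_1,\dots,\ell_k$ be the lengths of the successive R-arcs of a normalized solution path.
\begin{description}
\item (1) If $d^*=0$, then $\ell_j\le K\exp(-2^j/K)$ for all $j$ and all $Q$. If $d^*>0$, the same holds for solution paths with $|a(T)|\ge\eta>0$, with $K$ depending also on $\eta$.
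\item (2) If $d^*>0$, there are arbitrarily large $Q$ for which every solution path has at most $2\log_2\ln Q+K$ pieces.
\end{description}
\end{theorem}
By (2), neither the order of growth nor the factor $2$ in Theorem~\ref{TH:lower} can be improved in general. Both theorems are proved in the appendices.

\section{Analytical solution for the free-space rate}\label{SE:Analytical}

At altitude $H>0$ and reference signal-to-noise ratio $\gamma>0$, the rate used in \cite{Zeng:17} is, up to a constant factor,
\begin{align}
f(r)=\ln\Big(1+\frac{\gamma}{H^2+r^2}\Big)=\ln\frac{\bar H^2+r^2}{H^2+r^2},\qquad \bar H=\sqrt{H^2+\gamma}.
\label{EQ:shannon}
\end{align}
Lengths are still measured in minimum turning radii. This rate is regular.

\begin{lemma}\label{LE:shannon}
The rate in Eq.~(\ref{EQ:shannon}) has a unique optimal offset $d^*$. If $H\bar H\ge1$, then $d^*=0$. If $H\bar H<1$, then
\[
d^*=\sqrt{1-H\bar H},\qquad F^*=2\operatorname{arsinh}\frac{\bar H-H}{2}.
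\]
In both cases $F'<0$ on $(d^*,\infty)$. Moreover, $F''(d^*)<0$ unless $H\bar H=1$.
\end{lemma}
\pf Put $x=d^2$. For $\alpha>\beta\ge0$, the mean of $\ln(\alpha-\beta\cos\varphi)$ over a period is $\ln\frac12\big(\alpha+\sqrt{\alpha^2-\beta^2}\big)$. Hence $F=\Lambda(\bar H,x)-\Lambda(H,x)$, where
\[
\Lambda(s,x)=\ln\frac{s^2+1+x+\sqrt{(s^2+1-x)^2+4s^2x}}{2}.
\]
With $\zeta_s=s+(1-x)/s$, differentiation gives
\[
\partial_x\Lambda=\frac1{2x}\Big(1-\frac{\zeta_s}{\sqrt{\zeta_s^2+4x}}\Big),
\qquad\text{so}\qquad
\frac{dF}{dx}=2\int_{\zeta_{\bar H}}^{\zeta_H}\frac{d\zeta}{(\zeta^2+4x)^{3/2}} .
\]
Now $\zeta_H-\zeta_{\bar H}=(\bar H-H)(1-H\bar H-x)/(H\bar H)$. Thus $F'(d)$ is $d\,(1-H\bar H-d^2)$ times a positive continuous function. This proves everything except the value of $F^*$.

Put $D=\bar H-H$ and $W=\sqrt{D^2+4}$. At $x=1-H\bar H$, the square root in $\Lambda$ equals $sW$ for both $s=H$ and $s=\bar H$. The numerator then factors as $\frac12(W\pm D)(W+H+\bar H)$, with the plus sign for $s=\bar H$. Therefore $F^*=\ln\frac{W+D}{W-D}=2\operatorname{arsinh}(D/2)$. $\square$

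\medskip
By Theorem~\ref{TH:loiter}, the centered circle has the best long-run throughput among all paths exactly when $H\bar H\ge1$. As an example, let $H=0.1$ and $\gamma=0.24$. Then $d^*\approx0.975$ and $F^*\approx0.397$, whereas $F(0)\approx0.213$. If $\bar H=2H$ and $H\to0$, then $F^*\sim H$ and $F(0)\sim3H^2$, so the ratio is unbounded.

\section{Conclusions}

Minimum-time data collection from one sensor was analyzed without prescribing a loiter pattern. For every positive, continuous and nonincreasing rate, a circle of minimum radius gives the best long-run throughput. From a start at least three turning radii away, four pieces come within $7\pi$ time units of the optimum. Exact optimality behaves differently. For a regular rate, the solution is a single arc if the vehicle starts on an optimal circle, and otherwise it has at least $2\log_2\ln Q-O(1)$ pieces. Under the hypotheses of Theorem~\ref{TH:rate}(2), this bound is attained along a sequence of values of $Q$. The exact number of pieces for each $Q$ has not been determined here.

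\section*{Appendix A: Proof of Theorem \ref{TH:fine}}

We first show that $d(T)>d^*$. Otherwise $d=d^*$ at some time. The rest of the path is a maximizer from that configuration, so by Theorem~\ref{TH:loiter}(3) the last arc has offset $d^*$. On it $E=0$ and $P(T)=0$, and Lemma~\ref{LE:estimate} gives $\hat\sigma\ge0$ everywhere. Hence the arc cannot begin at a switch, where $\dot\sigma\ne0$. Since $h>0$ on its circle, it begins at time $0$. This contradicts $d_0>d^*$.

We now argue backwards by induction. Let $[t_1,t_2]$ be an L-arc that follows an R-arc. Assume that its offset satisfies $d\ge d(T)$, and that $t_2=T$ or $a(t_2)<0$. We claim that $a(t_1)\le0$.

By Lemmas~\ref{LE:switch} and \ref{LE:first}, $d<1$. Since $|b-1|\le d(T)\le d$, we can write $b=r_d(\beta)$ with $\beta\in[0,\pi]$. Define
\[
y(\varphi)=d^2-d\cos\varphi,\qquad G(\psi)=\int_\psi^\pi my\,d\varphi,\qquad Y=c\cdot P .
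\]
Then $\dot Y=-my$. By Eq.~(\ref{EQ:E}), $2G(0)=c\cdot E>0$, so $Y$ decreases over each revolution. Because $y$ increases on $[0,\pi]$, we also have $G\ge0$ there.

The quotient $\chi=y/(d\sin\varphi)$ has derivative $(1-d\cos\varphi)/\sin^2\varphi>0$ on $(0,\pi)$. Consider a switch with phase $\pm\psi$, where $\beta<\psi<\pi$. Lemma~\ref{LE:switch} gives $Y=gy/a$ there, and therefore
\begin{align}
\mp Y=\chi(\psi)\int_\beta^\psi m\,(d\sin\varphi)\,d\varphi>\int_\beta^\psi my\,d\varphi=G(\beta)-G(\psi).
\label{EQ:Y}
\end{align}

Suppose $a(t_1)>0$. Then $g(t_1)=\kappa a<0$, so $t_1$ has a phase $\psi\in(\beta,\pi)$. Until the phase reaches $\pi$, we have $a>0$ and $r>b$, so the arc cannot end. At phase $\pi$, Eq.~(\ref{EQ:Y}) gives $Y=Y(t_1)-G(\psi)<-G(\beta)$. Hence $Y(t')<-G(\beta)$ at the last time $t'$ of the arc with phase $\pi$.

We now compute $Y(t')$ from the other end. If $t_2$ is a switch, then $g(t_2)=\kappa a<0$. Its phase is $-\psi_2$ with $\psi_2\in(\beta,\pi)$, and Eq.~(\ref{EQ:Y}) gives $Y(t')=Y(t_2)+G(\psi_2)>G(\beta)$. If $t_2=T$, then $Y(t_2)=0$ and the phase is $-\beta$ or $\beta$. So $Y(t')$ equals $G(\beta)$ or $2G(0)-G(\beta)$. In every case $Y(t')\ge-G(\beta)$. This contradiction proves the claim.

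It follows that $g(t_1)=\kappa a\ge0$, that is, $r(t_1)\le b$. On the preceding R-arc, $\dot a\ge1$. So $a<0$ before $t_1$, and both $r$ and $d$ strictly decrease. This restores the induction hypothesis. If the R-arc starts at a positive time, then $g\le0$ at its start, by Lemma~\ref{LE:switch} or Lemma~\ref{LE:radial}. Since $d$ also decreases on S, statements (1) and (2) follow.

For (3), let $[t_1,t_2]$ lie between two R-arcs. Then $d>d(T)$, so $0<\beta<\pi$. The equality $a(t_1)=0$ would give $r=b$ at phase $0$ or $\pi$, which is impossible. Thus $a<0$ at both ends, and $r(t_1)<b<r(t_2)$. Since $E$ is a positive multiple of $c$, Eq.~(\ref{EQ:period}) gives
\begin{align}
\hat\sigma(t_2-2\pi)=a(t_2)\,|E|/d<0 .
\label{EQ:gap}
\end{align}
Hence $t_2-2\pi<t_1$. Comparing the distances shows that $t_2-2\pi$ and $t_1$ lie in the same half revolution with $a<0$. This proves (3). $\square$

\section*{Appendix B: Proof of Theorem \ref{TH:rate}}

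Fix $\hat d\in(d^*,1)$. On $[d^*,\hat d]$, the quantity $|E|=2\pi|F'(d)|$ lies between two positive constant multiples of $d-d^*$. Let $d_j$ and $E_j$ belong to the L-arc after the $j$-th R-arc, and put $\delta_j=d_j-d^*$. Let $A_j$ be the value of $|a|$ at the start of the $j$-th R-arc. On that arc $\dot a\ge1$ and $a\le0$, so $\ell_j\le A_j$. Recall also that $\ell_j<2\pi$.

\emph{Step 1: uniform entry.} Let $0<\varepsilon<\hat d-d^*$. We claim that every normalized path of duration $2\pi$ that starts with $d\ge d^*+\varepsilon$ collects at most $2\pi F^*-\omega$, for a fixed $\omega>0$. Those that start with $r>2+2\pi$ collect at most $2\pi f(2)<2\pi F(0)$. The others form a compact family that contains no optimal circle, so Theorem~\ref{TH:loiter}(1) applies.

By Theorem~\ref{TH:loiter}(2) and the monotonicity of $d$, a solution path therefore has $d<d^*+\varepsilon$ after a time independent of $Q$. By Theorem~\ref{TH:fine}(3), there is $j_0\ge1$, independent of $Q$, such that $\delta_j<\varepsilon$ for $j\ge j_0$. The constants in the quadratic inequalities below do not depend on $\varepsilon$.

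\emph{Step 2: one revolution.} Let $j_0<j<k$, let $[t_1,t_2]$ be the L-arc after the $j$-th R-arc, and put $p_1=|P(t_1)|$. By Appendix A, the polar angle changes by less than $\pi$ between $t_2-2\pi$ and $t_1$. So Lemma~\ref{LE:estimate} gives $\hat\sigma(t_2-2\pi)\ge-p_1^2/(4\mu)$. By Eq.~(\ref{EQ:gap}),
\[
A_{j+1}|E_j|/d_j\le p_1^2/(4\mu).
\]
The left side is bounded, because $A_{j+1}\le d_j$.

On the $j$-th R-arc, $\sigma$ vanishes at both ends, so $\dot\sigma$ vanishes somewhere. Equations~(\ref{EQ:sigma}) and (\ref{EQ:slope}) then give $\nu p_1\le K\ell_j(1+p_1)$, so that $\min(p_1,1)\le K\ell_j$. Therefore
\begin{align}
A_{j+1}\,\delta_j/d_j\le K\ell_j^2,\qquad j_0<j<k .
\label{EQ:recursion}
\end{align}

\emph{Step 3: proof of (1).} If $d^*=0$, Eq.~(\ref{EQ:recursion}) gives $A_{j+1}\le KA_j^2$. Also $A_{j_0+1}\le d_{j_0}<\varepsilon$. Choose $\varepsilon\le1/(2K)$ and iterate.

Let $d^*>0$ and $|a(T)|\ge\eta$. For $j>j_0$, the $j$-th R-arc has a point with $r=b$. There $0\le h=(b^2+1-d^2)/2\le h(T)$, so $|a|\ge\eta$. Hence $A_j\ge\eta$. Since $\dot a\le3$ and $\ell_j\le A_j$, we have $|a|\ge\eta/2$ on the first sixth of the arc. By Eq.~(\ref{EQ:d}),
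\[
d_{j-1}^2-d_j^2=4\int|a|\,dt\ge\eta\,\ell_j/3 .
\]
Thus $\ell_j\le K\delta_{j-1}$, and Eq.~(\ref{EQ:recursion}) gives $\delta_j\le K\delta_{j-1}^2$ for $j_0<j<k$. Choosing $\varepsilon\le1/(2K)$ and iterating, we obtain
\begin{align}
\delta_j\le K\exp(-2^j/K),\qquad j_0\le j<k .
\label{EQ:decay}
\end{align}
The bound on $\ell_j$ follows.

\emph{Step 4: paths that end moving away from the sensor.} Let $d^*>0$, $a(T)\ge\eta$ and $k>j_0$. The last arc $[t_1,T]$ has $a(t_1)\le0$, so $\|T-t_1\|\ge\eta$ by Eq.~(\ref{EQ:circle}). Since $P(T)=0$, Lemma~\ref{LE:estimate} at $T$ gives
\[
0=\sigma(t_1)\ge\mu\eta^2-(2+T)|E_k| .
\]
Hence $\delta_{k-1}\ge\delta_k\ge1/(KT)$ for $T\ge2$. With Eq.~(\ref{EQ:decay}), this yields $k\le\log_2\ln T+K$. The same bound is trivial if $k\le j_0$. The path has at most $2k+2$ pieces. By Theorem~\ref{TH:loiter}(2), it remains only to show that $a(T)\ge\eta$ occurs for a fixed $\eta$ and arbitrarily large $T$.

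\emph{Step 5: such durations exist.} The function $U(T)=V(T)-F^*T$ is continuous and bounded. For a positive integer $q$, let $T_q$ maximize $U(T)-(T-q^2)^2/q^2$ over $T\ge0$. Then $|T_q-q^2|\le Kq$, so $T_q\to\infty$.

Take any normalized solution path of duration $T_q$, and extend it by a left turn. The function $w(t)=\int_0^tf(r)\,d\tau-F^*t$ is $C^2$, with $\ddot w=-ma$. It satisfies $w\le U$, with equality at $T_q$. So $w(t)-(t-q^2)^2/q^2$ also has a maximum at $T_q$, which gives
\[
|f(b)-F^*|\le K/q,\qquad m\,a(T_q)\ge-2/q^2 .
\]
Since $d^*>0$, we have $f(1+d^*)<F^*<f(1-d^*)$. Hence $b$ tends to a limit in $(1-d^*,1+d^*)$. By Step 1, $d(T_q)\to d^*$. At time $T_q$, Eq.~(\ref{EQ:d}) gives
\[
4a^2=\big(d^2-(b-1)^2\big)\big((b+1)^2-d^2\big),
\]
and the right side has a positive limit. The lower bound on $m\,a(T_q)$ fixes the sign of $a$. Thus $a(T_q)\ge\eta$ for some $\eta>0$ and all large $q$, and (2) holds for $Q=V(T_q)$. $\square$

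\begin{thebibliography}{99}

\bibitem{Balluchi:96} A.~Balluchi and P.~Sou\`eres. Optimal feedback control of Dubins' car tracking circular reference paths. In \emph{Proc. 35th IEEE Conference on Decision and Control}, 1996.

\bibitem{Boissonnat:94} J.-D.~Boissonnat, A.~C\'er\'ezo, and J.~Leblond. Shortest paths of bounded curvature in the plane. \emph{Journal of Intelligent and Robotic Systems}, 11:5--20, 1994.

\bibitem{Chen:19} Z.~Chen. On Dubins paths to a circle. arXiv:1907.09265, 2019.

\bibitem{Dalin:26} O.~Dalin, A.~Ovseevich, and M.~Margaliot. On the asymptotic switching density in time-optimal control of linear systems. arXiv:2609.07431, 2026.

\bibitem{Dubins:57} L.~E.~Dubins. On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. \emph{American Journal of Mathematics}, 79(3):497--516, 1957.

\bibitem{Fuller:60} A.~T.~Fuller. Relay control systems optimized for various performance criteria. In \emph{Proc. First IFAC World Congress}, Moscow, 1960.

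\bibitem{Gong:18} J.~Gong, T.-H.~Chang, C.~Shen, and X.~Chen. Flight time minimization of UAV for data collection over wireless sensor networks. arXiv:1801.02799, 2018.

\bibitem{Kirszbraun:34} M.~D.~Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fundamenta Mathematicae}, 22:77--108, 1934.

\bibitem{Manyam:19} S.~G.~Manyam, D.~Casbeer, A.~L.~Von Moll, and Z.~Fuchs. Shortest Dubins path to a circle. arXiv:1804.07238, 2018.

\bibitem{Peters:19} J.~R.~Peters, A.~Surana, G.~S.~Taylor, T.~S.~Turpin, and F.~Bullo. UAV surveillance under visibility and dwell-time constraints: a sampling-based approach. arXiv:1908.05347, 2019.

\bibitem{Pontryagin} L.~S.~Pontryagin, V.~G.~Boltyanskii, R.~V.~Gamkrelidze, and E.~F.~Mishchenko. \emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.

\bibitem{Schur:21} A.~Schur. \"Uber die Schwarzsche Extremaleigenschaft des Kreises unter den Kurven konstanter Kr\"ummung. \emph{Mathematische Annalen}, 83:143--148, 1921.

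\bibitem{Sussmann:97} H.~J.~Sussmann. The Markov--Dubins problem with angular acceleration control. In \emph{Proc. 36th IEEE Conference on Decision and Control}, 1997.

\bibitem{Sussmann:91} H.~J.~Sussmann and G.~Tang. Shortest paths for the Reeds--Shepp car: a worked out example of the use of geometric techniques in nonlinear optimal control. Report SYCON-91-10, Rutgers University, 1991.

\bibitem{Zeng:17} Y.~Zeng and R.~Zhang. Energy-efficient UAV communication with trajectory optimization. \emph{IEEE Transactions on Wireless Communications}, 16(6):3747--3760, 2017.

\end{thebibliography}

\end{document}
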